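# Boosting for Statistical Parsing Models: The Power and Limits of Decoder-Based Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The perceptron can be trained on an exponentially large set of parses given only a decoder, a routine that finds the highest-scoring parse. Collins asked whether boosting can be trained in the same way, and whether it can be made to optimize the margin error on whole sentences. We answer both questions with nearly matching bounds. Suppose that each sentence has at most $N$ candidates, built from $d$ possible parts, and that the weak learner has edge $\gamma$. We give a polynomial-time, decoder-based boosting algorithm that removes all margin errors on $m$ sentences in $O((\sqrt{d\log N}+\log m)/\gamma^2)$ rounds. Our main result is that the term $\sqrt{d\log N}/\gamma^2$ is essentially unavoidable, even with superpolynomially many decoder calls. With marginal inference the corresponding term is $(\log N)/\gamma^2$, which can be exponentially smaller. The same construction shows that the best regret for online learning with an optimization oracle is $\sqrt T(d\log N)^{1/4}$, up to logarithmic factors.

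## 1. Introduction

A central difficulty in training a discriminative parser is that the incorrect parses of a sentence are too numerous to list. The usual remedy is to let a decoder find them: given the current weights, it returns the strongest competitor of the correct parse. For the perceptron nothing is lost by doing this. Its mistake bound depends on the normalized margin, and not on the number of candidates or the dimension.

Collins (2004) closes with three open problems. The first, on generalization bounds, was answered by Daniely and Shalev-Shwartz (2014). The second asks for support vector and boosting algorithms that avoid enumeration as the perceptron does, with a cost governed by the margin. For support vector machines this was achieved by Tsochantaridis et al. (2005). The third asks for a boosting algorithm that provably reduces the proportion of *sentences* with small margin, rather than the proportion of badly ranked pairs.

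This paper determines what boosting can do with a decoder. Let $N$ bound the number of candidates, and let $d$ be the number of weights the decoder accepts. A booster that can sum over candidates needs about $(\log N)/\gamma^2$ rounds. We show that for a booster that can only maximize over them, the right number is about

$$\frac{\sqrt{d\log N}}{\gamma^2}.$$

So efficient boosting is possible with any decoder, but a dimension-free guarantee like that of the perceptron is not. The lower bound is unconditional. It allows unlimited computation between calls, and it holds when the parts are binary and the decoder is the Viterbi algorithm on a lattice of polynomial size.

The lower bound has a consequence outside parsing. An oracle for empirical risk minimization does not suffice to match the regret of exponential weights, *even if the learner may make far more calls than there are points in the domain*. The earlier lower bounds we know of require a domain too large for the learner to inspect.

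Section 2 describes the framework. As a warm-up, section 3 analyses boosting with a smoothed maximum. Section 4 builds such a smoothing from a decoder. Section 5 gives the lower bound, and section 6 applies both results to online learning. Section 7 discusses earlier work.

## 2. Linear Models Built from Parts

We assume the following:

- Training examples $(x_i,y_i)$ for $i=1,\ldots,m$.
- A set $\mathbf{GEN}(x_i)$ of at most $N$ candidates, containing $y_i$ and at least one other.
- A **part vector** $\phi(x,y)\in\Re^d$. For example, its components may indicate which rules are used over which spans. No incorrect candidate has the same part vector as the correct one.
- A class of **features** of the form $f(x,y)=g_f(x)\cdot\phi(x,y)$, where $g_f(x)\in\Re^d$. The class may be far too large to list. As in Collins (2004), we require $|f(x_i,y_i)-f(x_i,y)|\le1$ for all $y\in\mathbf{GEN}(x_i)$.

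For features $f_1,\ldots,f_T$ with weights $\Theta$, the 1-norm margin on the $i$-th example is

$$\gamma^i_\Theta=\frac1{\|\Theta\|_1}\min_{y\in\mathbf{GEN}(x_i),\,y\ne y_i}\ \sum_t\Theta_t\big(f_t(x_i,y_i)-f_t(x_i,y)\big).$$

We write $\hat L_1(\Theta,\gamma)$ for the proportion of examples with $\gamma^i_\Theta<\gamma$. This is the quantity in Collins's third problem.

It is convenient to define

$$V_i=\{\phi(x_i,y)-\phi(x_i,y_i):y\in\mathbf{GEN}(x_i),\ y\neq y_i\}.$$

We call $g$ *bounded on* a set $V$ if $|g\cdot v|\le1$ for all $v\in V$. Thus $g_f(x_i)$ is bounded on $V_i$. Nothing is assumed about its Euclidean norm.

### 2.1 Weak Learners and Decoders

A boosting algorithm has access to two routines.

A **$\gamma$-weak learner** receives a distribution over pairs $(i,y)$ with $y\ne y_i$. It returns a feature whose *edge*, $\mathbb E[f(x_i,y_i)-f(x_i,y)]$, is at least $\gamma$. Such a feature exists whenever the class is closed under negation and some combination of its members has 1-norm margin $\gamma$ on every example. Each call is one *round*. The booster must output a linear combination of the features it has received.

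A **decoder** receives $i$ and any $\theta\in\Re^d$. It returns a vector in $\arg\max_{v\in V_i}\theta\cdot v$, that is, the parts of a best incorrect candidate. For binary parts this can be done with $d$ ordinary best-parse calls, each using a large weight to force disagreement with $y_i$ on one part. A booster is *decoder-based* if it has no other access to $\mathbf{GEN}$.

Running times count arithmetic operations, random draws, and calls to these routines.

## 3. Boosting with a Smoothed Maximum

Call a differentiable function $F$ a **$W$-smoothing** of a finite set $V$ if:

1. $F(\theta)\ge\max_{v\in V}\theta\cdot v$ for all $\theta$, and $F(0)\le W$.
2. $\nabla F(\theta)$ lies in the convex hull of $V$.
3. $F(\theta+\alpha g)\le F(\theta)+\alpha\,g\cdot\nabla F(\theta)+\alpha^2/2$ whenever $\alpha\geq 0$ and $g$ is bounded on $V$.

Figure 1 shows a boosting algorithm that uses one smoothing for each sentence.

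> **Input:** A $\gamma$-weak learner, and a $W$-smoothing $F_i$ of each $V_i$.
>
> **Algorithm:** Set $\alpha=\gamma/8$, and $\theta_i=0$ for all $i$. For $t=1$ to $T$:
>
> - For each $i$, find $\hat F_i$ within $\gamma/16$ of $F_i(\theta_i)$. Also find a distribution $\pi_i$ on $V_i$ whose mean $\bar v_i$ satisfies $|g\cdot(\bar v_i-\nabla F_i(\theta_i))|\le\gamma/16$ for every $g$ bounded on $V_i$.
> - Call the weak learner on the distribution that picks $i$ with probability proportional to $e^{\hat F_i}$, and then a competitor from $\pi_i$. Let $f_t$ be the result.
> - Set $\Theta_t=\alpha$, and $\theta_i=\theta_i+\alpha\,g_{f_t}(x_i)$ for all $i$.
>
> **Output:** Features $f_1,\ldots,f_T$ with weights $\Theta$.

*Figure 1.* Boosting with a smoothed maximum.

**Theorem 1** *For $0<\gamma\le 1$, the output of the algorithm in figure 1 satisfies*

$$\hat L_1(\Theta,\gamma/2)\le\exp(W-T\gamma^2/64).$$

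**Proof:** The argument follows that of Schapire et al. (1998). Let $Z=\frac1m\sum_ie^{F_i(\theta_i)}$. Initially $Z\le e^W$.

In a given round write $g_i=g_{f_t}(x_i)$, and let $p$ be the distribution proportional to $e^{F_i(\theta_i)}$. The sentence weights used by the algorithm are within $e^{\gamma/8}-1\le3\gamma/16$ of $p$ in 1-norm. The weak learner's guarantee therefore gives

$$\sum_ip_i\,g_i\cdot\nabla F_i(\theta_i)\le-3\gamma/4.$$

Each $g_i\cdot\nabla F_i(\theta_i)$ lies in $[-1,1]$ by property 2. By property 3 and Hoeffding's lemma, the round multiplies $Z$ by at most

$$e^{\alpha^2/2}\sum_ip_i\,e^{\alpha g_i\cdot\nabla F_i(\theta_i)}\le e^{\alpha^2-3\alpha\gamma/4}.$$

At the end $\|\Theta\|_1=\alpha T$. By property 1, an example with margin below $\gamma/2$ has $F_i(\theta_i)>-\alpha T\gamma/2$. Hence $\hat L_1(\Theta,\gamma/2)\le e^{\alpha T\gamma/2}Z$, and substituting $\alpha=\gamma/8$ gives the bound. ∎

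The familiar choice is $F(\theta)=\ln\sum_ve^{\theta\cdot v}$, with one term for each incorrect candidate. It is a $(\ln N)$-smoothing, again by Hoeffding's lemma, so $O(\ln(mN)/\gamma^2)$ rounds suffice. Its gradient is a vector of marginal expectations, which a decoder does not provide.

## 4. A Decoder-Based Algorithm

Write $v(\theta)$ for the decoder's answer on a set $V$. We smooth the maximum by adding Gaussian noise to the weights:

$$F(\theta)=\mathbb E\max_{v\in V}(\theta+\xi)\cdot v,\qquad \xi\sim\mathcal N(0,M^{-1}).\tag{1}$$

Then $\nabla F(\theta)=\mathbb E\,v(\theta+\xi)$. The noise must be large enough to mask every bounded $g$, and small enough to keep $F(0)$ low. A suitable covariance can be found from the decoder's own answers.

**Theorem 2** *Let $V\subset\Re^d$ have fewer than $N$ elements. In time polynomial in $d$ and $\ln(1/\delta)$, a decoder-based procedure finds a matrix $M$ on the span of $V$ such that, with probability at least $1-\delta$, equation (1) is a $W$-smoothing with*

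$$W=4\sqrt{d\ln N}+1.$$

**Proof:** The span of $V$ can be found with $O(d^2)$ calls, by repeatedly querying both signs of a basis for the orthogonal complement of the vectors found so far. We work in this span, and continue to call its dimension $d$.

Awerbuch and Kleinberg (2008) show that $O(d^2\log(2d))$ calls suffice to find a basis, drawn from $V$, in which every member of $V$ has coordinates in $[-2,2]$. Use these coordinates, and let $M_0=I/d$.

Start with $M=M_0$. Call $v$ *long* if $v^\top M^{-1}v>8d$. Repeatedly draw $\xi\sim\mathcal N(0,M^{-1})$ and compute $v=v(\xi)$. If $v$ is long, set

$$M\leftarrow(1-\beta)M+\beta\,\frac{M_0+vv^\top}2,\qquad\beta=\frac1{2d}.$$

At all times $M$ is a convex combination of matrices $vv^\top$ with $v\in V$, and $M\succeq M_0/2$. Consequently

$$g^\top Mg\le1\ \text{ for } g \text{ bounded on } V,\qquad v^\top M^{-1}v\le8d^2\ \text{ for } v\in V.\tag{2}$$

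An update multiplies $\det M$ by at least $(1-\beta)^d(1+4d\beta)\ge3/2$. The determinant starts at $d^{-d}$. It never exceeds $4^d$, because the trace is at most $4d$. So there are at most $3d\ln(4d)$ updates.

Stop after $O(d^3\ln(2d/\delta))$ consecutive draws without an update. By a union bound over the successive matrices, with probability at least $1-\delta$ the final $M$ satisfies $\Pr[v(\xi)\text{ is long}]\le1/(8d^3)$.

We now bound $F(0)=\mathbb E[\xi\cdot v(\xi)]$. Answers that are not long contribute at most the expected maximum of $N$ centred Gaussians of variance at most $8d$, one of them zero. This is at most $4\sqrt{d\ln N}$. By (2), $\mathbb E(\xi\cdot v(\xi))^2\le8d^3$, so by Cauchy–Schwarz long answers contribute at most 1. The rest of property 1 is Jensen's inequality, and property 2 is immediate.

For property 3, let $g$ be bounded on $V$ and $u\ge0$. By Pinsker's inequality and (2), the laws of $\xi$ and $\xi+ug$ are within total variation distance $u/2$. Hence $g\cdot\nabla F(\theta+ug)\le g\cdot\nabla F(\theta)+u$. Integrating over $u\in[0,\alpha]$ completes the proof. ∎

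**Theorem 3** *There is a decoder-based booster, running in time polynomial in $m,d,T,1/\gamma$ and $\ln(1/\delta)$, whose output after $T$ rounds satisfies*

$$\hat L_1(\Theta,\gamma/2)\le\exp\big(4\sqrt{d\ln N}+1-T\gamma^2/64\big)$$

*with probability at least $1-\delta$. In particular, all margins are at least $\gamma/2$ after $O((\sqrt{d\ln N}+\ln m)/\gamma^2)$ rounds.*

**Proof:** Apply theorem 2 to each $V_i$ with failure probability $\delta/(2m)$. In each round of figure 1, decode $S$ independent perturbations of each $\theta_i$. Let $\hat F_i$ be the average of the maxima, and let $\pi_i$ be the empirical distribution of the answers.

By (2), each maximum is a $\sqrt8\,d$-Lipschitz function of a standard Gaussian vector, and each answer has norm at most $\sqrt8\,d$ in the metric given by $M^{-1}$. Take $S=O(d^2\gamma^{-2}\ln(2mT/\delta))$. By Gaussian concentration and the bounded differences inequality, with probability at least $1-\delta/2$ we have in every round, for every $i$,

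$$|\hat F_i-F_i(\theta_i)|\le\gamma/16,\qquad\|\bar v_i-\nabla F_i(\theta_i)\|_{M^{-1}}\le\gamma/16.$$

Since $g^\top Mg\le1$, the second inequality covers all bounded $g$ at once. Theorem 1 now applies. ∎

The final parser need not be large. Once all margins are at least $\gamma/2$, a random sample of $O(\ln(mN)/\gamma^2)$ of the features keeps them above $\gamma/4$ with high probability, by Hoeffding's inequality and a union bound. The additional rounds are the cost of *finding* good features.

## 5. Lower Bounds for Decoder-Based Boosting

One might hope to reduce the number of rounds by decoding more often, or by using better perturbations. This section shows that no such method succeeds.

Fix $0<\epsilon<1/2$. There is a constant $C=C(\epsilon)$ such that, for all sufficiently large $d$, the lower bounds in this section and the next hold in each of the following settings. Here $Q$ limits the total number of decoder calls.

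- **Setting (a).** $N$ is any number with $d^\epsilon\le\ln N\le d$, and
$$Q=\exp\big((\ln N)^{1-\epsilon}\big),\qquad H=\frac{\sqrt{d\ln N}}{(\ln d)^C}.$$
- **Setting (b).** $N=\exp((\ln d)^C)$, $\ Q=d^{\ln d}$, and $H=d^{1/2-\epsilon}$.

**Theorem 4** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\gamma\le1/8$ and $m=\lceil C_0d/\gamma^2\rceil$. Consider any randomized decoder-based booster that makes at most $Q$ decoder calls and uses at most*

$$\frac{c_0\,H}{\gamma^2\ln m}$$

*rounds. Then there are a training set of size $m$, a decoder and a $\gamma$-weak learner for which, with probability at least $0.9$, the output has margin at most zero on at least $m/20$ examples.*

*The part vectors lie in $\{0,1\}^d$. Each $\mathbf{GEN}(x_i)$ is the set of paths in a lattice of size polynomial in $d$, with at most $N$ paths.*

**Proof:** See the appendix.

Setting (a) matches theorem 3 up to logarithmic factors. Its limit on decoder calls cannot be raised very far. With binary parts, $O(dN)$ calls list all the part vectors (Lawler, 1972), after which section 3 applies. The same method produces $n$-best lists of part vectors with $O(dn)$ calls, so the theorem also covers boosters that repeatedly regenerate such lists.

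Setting (b) gives an exponential separation. For constant $\gamma$, a booster that runs the forward–backward algorithm on the lattices finishes in $(\ln d)^{O(1)}$ rounds. A booster that runs the Viterbi algorithm on the same lattices, as a black box, needs nearly $\sqrt d$ rounds.

The idea of the proof is as follows. On a block of coordinates, a code with $e^{k}$ well-spread words achieves a score of about $\sqrt k\,\|\theta\|$ in a typical direction $\theta$. A much larger family of $e^{K}$ words scores less than this if its words differ from one another only on an unknown random subset, of density well below $k/K$. The code then hides the family from the decoder.

We place $B$ such blocks side by side and uncover them one at a time. Inside each hidden subset we repeat the construction. Every level multiplies the number of stages by $B$, and the dimension by about $B^2$, while $\ln N$ grows only additively. This is the source of the square root.

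## 6. Application to Online Learning

In online linear optimization, a learner chooses $v_t\in V$ and then sees a gain vector $g_t$ that is bounded on $V$. Its regret is $\max_{v\in V}\sum_t g_t\cdot(v-v_t)$. Exponential weights has regret $O(\sqrt{T\ln N})$, but it enumerates $V$.

Online classification on a domain of $d$ points is a special case, up to a factor of two in the regret. Here $V\subseteq\{-1,1\}^d$ is the hypothesis class, and $g_t$ is a signed coordinate vector. The decoder is then an oracle for weighted empirical risk minimization.

**Theorem 5** *(i) For every $V\subset\Re^d$ with fewer than $N$ elements, a decoder-based algorithm running in time polynomial in $d$ and $T$ has expected regret $O(\sqrt T\,(d\ln N)^{1/4})$ on every sequence of bounded gains.*

*(ii) In setting (a) or (b), let $T\ge d$. Consider any randomized online classifier that makes at most $Q$ oracle calls. Its predictions need not come from the class. There are a class of fewer than $N$ hypotheses on $d$ points, and a fixed sequence of $T$ examples, on which its expected regret is at least $\sqrt{TH}/15$. There are also such a class and a noise-free sequence on which it makes at least $H/3$ mistakes in expectation.*

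**Proof:** For (i), apply theorem 2 with $\delta=1/T$. Play $v_t=v(\alpha\sum_{s<t}g_s+\xi_t)$, with fresh noise in each round. Summing property 3 and using property 1 bounds the expected regret by $W/\alpha+\alpha T/2+2$. Take $\alpha=\sqrt{2W/T}$. For (ii), see the appendix. ∎

Thus in setting (a), for $T\ge d$ and polynomial in $d$, the best regret of a polynomial-time oracle algorithm is $\sqrt T(d\ln N)^{1/4}$ up to logarithmic factors.

## 7. Discussion

### 7.1 Relationship to Earlier Boosting Methods

Boosting with sums computed by dynamic programming goes back at least to Altun et al. (2002), and the log-sum-exp case of section 3 is a standard argument. Ratliff et al. (2006) and Shen et al. (2014) give boosting methods that use decoding. We know of no earlier determination of the number of rounds that such methods require.

Freund (1995) proved that the factor $1/\gamma^2$ is necessary for binary classification. The weak learner in our proof draws on a pool of random features, and returns a perfect one only as a last resort. That device comes from Freund's work and from Karbasi and Larsen (2024).

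### 7.2 Relationship to Oracle-Efficient Online Learning

Perturbing the input of an optimizer is the method of Kalai and Vempala (2005). Abernethy et al. (2014) analyse it as a smoothing, and Papandreou and Yuille (2011) use it for random fields. The determinant argument in theorem 2 adapts the sequential construction of optimal designs (Wynn, 1970). Katz-Samuels et al. (2020) study designs with small Gaussian width.

A fourth root of the domain size appears in the upper bounds of Syrgkanis et al. (2016). For a class of VC dimension $\Delta$ on $d$ points, Haghtalab et al. (2022) obtain regret $O(\sqrt T(d\Delta)^{1/4})$. Theorem 5(i) extends this form of bound to arbitrary finite sets and arbitrary bounded gains. Since $\Delta\le\log_2N$, theorem 5(ii) shows that their rate is optimal, up to logarithmic factors, among all algorithms making polynomially many calls.

Every sequence on $d$ points is $\sigma$-smooth with respect to the uniform distribution, for $\sigma=1/d$. So setting (b) also shows that the exponent in their factor $\sigma^{-1/4}$ for smoothed adversaries cannot be improved, even with time polynomial in $1/\sigma$.

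Hazan and Koren (2016) proved the basic lower bound for learning with an optimization oracle. Related bounds are given by Block et al. (2022), Haghtalab et al. (2022) and Attias et al. (2025, 2026). To our knowledge, none of them applies to general algorithms whose budget is an arbitrary polynomial in the size of the domain. Revealing hidden randomness in stages is a technique of Nemirovski (1994), and our codes play a role similar to the wall function of Bubeck et al. (2019). The new ingredient is the recursion on hidden sets of coordinates, which keeps both $d$ and $\ln N$ small.

## 8. Conclusions

A decoder is enough to boost in polynomial time, with a guarantee on the sentence-level margin error. The price, compared with marginal inference, is that $\ln N$ is replaced by $\sqrt{d\ln N}$ in the number of rounds. The same price is paid in online learning.

The lower bound concerns black-box use of a decoder. When the chart of a grammar is available, the inside–outside algorithm avoids it, and our results give a reason to use that algorithm. Some questions remain:

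- Theorem 4 uses a weak learner that meets its guarantee but need not return the best feature. Does the bound hold for one that always does?
- Can the logarithmic gaps be closed?
- Can the limit $Q$ be raised to $N^{c}$ for some constant $c>0$?

## Appendix: Proof of theorems 4 and 5(ii)

We first construct a random set $V\subseteq\{-1,1\}^n$ that a decoder reveals only in stages. Both theorems are then derived from it.

### A.1 The construction

Take integers $D\ge1$ and $B\ge2$, and an even integer $k\geq 2$. Put

$$\lambda=\lceil9\ln d\rceil,\quad K=\lambda DBk,\quad P=800\lambda DB,\quad q=\frac{k}{128\lambda DB},\quad n=K(BP)^D.$$

The parameters will be chosen so that $n<d$. Note that

$$2K/P=k/400,\qquad 2Kq=k^2/64,\qquad q\le k/400.\tag{A.1}$$

For a vector $\theta$ with more than $k$ coordinates, the *head* is a set of $k$ coordinates of largest absolute value, and the *tail* is the rest. Let $a$ be the smallest absolute value in the head, and let $s$ be the Euclidean norm of the tail. Define

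$$G(\theta)=\|\theta_{\rm head}\|_1+\frac{\sqrt k\,s-ka}4.$$

**Lemma A1** *For every length $\ell$ with $k<\ell<d$ there is a code $A\subseteq\{-1,1\}^\ell$ such that $\max_{w\in A}\theta\cdot w\ge G(\theta)$ for all $\theta$. The code is generated by a lattice of size polynomial in $d$ with at most $e^{\lambda k}$ paths.*

**Proof:** Take a Hadamard matrix of order between $\ell$ and $2\ell$. A codeword is formed by cutting $\{1,\ldots,\ell\}$ into at most $3k$ intervals, and copying onto each interval the corresponding entries of some row or its negative. There are at most $(4\ell^2)^{3k}\le e^{\lambda k}$ ways to do this. A lattice need only remember the position, the signed row, and the number of intervals used.

The columns are orthogonal. So on any interval, some signed row scores at least the Euclidean norm of $\theta$ on that interval. Making each head coordinate an interval of its own gives a total of at least $\|\theta_{\rm head}\|_1$. This suffices if $s\le\sqrt k\,a$.

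Otherwise every tail coordinate has $\theta_j^2<s^2/k$. Scanning from the left, we can cut the positions into $k/2$ intervals, each holding tail coordinates of total squared size at least $s^2/k$. Now also cut on both sides of each head coordinate. There are at most $3k$ intervals, and splitting does not decrease the sum of the tail norms. The total score is at least $\|\theta_{\rm head}\|_1+\sqrt k\,s/2$. ∎

Take an ordered, complete $B$-ary tree of depth $D$. Each node $u$ has a set of coordinates $Y_u$, called its *core*. The core of the root is $\{1,\ldots,n\}$. The core of an internal node is split, in increasing order, into $B$ equal *blocks* $Z_u$, one for each child $u$. The core $Y_u$ is then a uniformly random subset of $Z_u$ of size $|Z_u|/P$. Thus each leaf has a core of size $K$.

For each non-root node $u$, let $A_u$ be the code of lemma A1 on $Z_u$, multiplied coordinatewise by an independent uniform sign vector, called its *mask*. Masking preserves the conclusion of the lemma. Finally, draw an independent uniform word $z\in\{-1,1\}^n$.

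For a leaf $\tau$, let $R(\tau)$ consist of the right siblings of $\tau$ and of its ancestors. The blocks of these nodes are disjoint from each other and from $Y_\tau$. Let $V_\tau$ be the set of words that

- are arbitrary on $Y_\tau$;
- belong to $A_u$ on $Z_u$, for each $u\in R(\tau)$;
- equal $z$ everywhere else.

Put $V=\bigcup_\tau V_\tau$ and $V_{\le\tau}=\bigcup_{\tau'\le\tau}V_{\tau'}$, where leaves are ordered from left to right. The last leaf shows that $z\in V$.

Since $V$ is a union of products of codes, it is generated by a lattice of polynomial size whose arcs assign signs to coordinates. The number of paths is at most

$$B^D\,2^K\,e^{\lambda kD(B-1)}\le e^{2K}-1.\tag{A.2}$$

The decoder breaks ties in favour of the earliest leaf, and then lexicographically.

### A.2 Later stages are hidden

Let $\mathcal F_\tau$ consist of:

- the cores of all leaves up to $\tau$, and of their ancestors;
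- the masks of the children of those ancestors;
- the values of $z$ outside $Y_\tau\cup\bigcup_{u\in R(\tau)}Z_u$.

This information increases with $\tau$ and determines $V_{\le\tau}$. Given $\mathcal F_\tau$, the signs of $z$ on $Y_\tau$ are still independent and uniform.

**Theorem A2** *Condition on $\mathcal F_\tau$ and on the values of $z$ on $Y_\tau$. For any fixed query, the decoders for $V$ and $V_{\le\tau}$ give different answers with probability at most $5DBe^{-q}$.*

**Proof:** For $u\in R(\tau)$, let $U_u$ be the set of restrictions to $Z_u$ of words in $V_{\tau'}$, where $\tau'$ ranges over the leaves at or below $u$. It contains the restriction of $z$. Write $\theta$ for the restriction of the query to $Z_u$. We will show that

$$\Pr\Big[\max_{w\in U_u}\theta\cdot w>G(\theta)\Big]\le5e^{-q}.\tag{A.3}$$

This implies the theorem, as follows. A word of $V_{\tau'}$ with $\tau'>\tau$ equals $z$ outside the blocks of $R(\tau)$. On each such block it lies in $A_u$ or in $U_u$. Suppose that none of the at most $DB$ events in (A.3) occurs. By lemma A1, each piece in $U_u$ can be replaced by a piece in $A_u$ without lowering the score. The result belongs to $V_\tau$. So later leaves never score higher than $\tau$, and they lose ties.

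We now prove (A.3). Under the conditioning, $Y_u$ is a uniform subset of $Z_u$ of density $1/P$. All words of $U_u$ equal $z$ outside $Y_u$. Given the cores at and below $u$, index these words by a leaf, a choice of unmasked codewords, and a sign pattern relative to $z$ on the leaf's core. By (A.2) there are at most $e^{2K}$ indices. For a fixed index the word is uniformly distributed, because each of its coordinates carries a fresh sign from $z$ or from the mask of a proper descendant of $u$.

If $a=0$ then $G(\theta)=\|\theta\|_1$ and there is nothing to prove. Otherwise, each of the following five statements fails with probability at most $e^{-q}$.

1. At most $k/8$ head coordinates lie in $Y_u$.
2. At least $3k/8$ head coordinates have $\theta_jz_j<0$.
3. The sum of $\theta_jz_j$ over tail coordinates outside $Y_u$ is at most $\sqrt{2q}\,s$.
4. The norm $s'$ of $\theta$ on the tail coordinates in $Y_u$ satisfies $(s')^2\le2s^2/P+qa^2$.
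5. For every $w\in U_u$, the sum of $\theta_jw_j$ over tail coordinates in $Y_u$ is at most $\sqrt{2(2K+q)}\,s'$.

Statements 1, 2, 3 and 5 follow from Hoeffding's inequality, used without replacement for the first and with a union bound for the last. The first two fail with probability at most $e^{-k/40}$.

For statement 4 we use the fact that the exponential moment of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963). Since $\theta_j^2/a^2\le1$ on the tail, this gives

$$\mathbb E\exp\big((s')^2/a^2\big)\le\exp\big((e-1)s^2/(Pa^2)\big),$$

and Markov's inequality applies.

Suppose that all five statements hold. By 1 and 2, every $w\in U_u$ has the wrong sign on at least $k/4$ head coordinates. Its score on the head is therefore at most $\|\theta_{\rm head}\|_1-ka/2$. By 3, 4, 5 and (A.1), its score on the tail is at most

$$\sqrt{2q}\,s+2\sqrt{2K}\Big(\sqrt{2/P}\,s+\sqrt q\,a\Big)\le\frac{\sqrt k\,s}4+\frac{ka}4.$$

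The two bounds add up to $G(\theta)$. ∎

### A.3 Choice of parameters

Call the coordinates in the cores of the leaves *questions*, and order them leaf by leaf. Writing $E=(800\lambda D)^D$, we have $n=KB^{2D}E$. The number of questions is

$$H_0=KB^D=\sqrt{nK/E}.$$

For large $d$ we need

$$n<d,\qquad 2K\le\ln N,\qquad H_0\ge H,\qquad 5DBQe^{-q}\le1/100.\tag{A.4}$$

In setting (a), take $D=\lceil2/\epsilon^2\rceil$, so that $E$ is polylogarithmic in $d$. Put

$$K_0=\frac{\ln N}{4^{D+1}E},\qquad B=\Big\lfloor2\,(2d/\ln N)^{1/(2D)}\Big\rfloor.$$

Then $2\le B\le3(\ln N)^{\epsilon/4}$. Let $k$ be the largest even integer with $K\le K_0$. For large $d$ we have $K\ge K_0/2$. It follows that $n\le d/2$ and $H_0\ge(K_0/2)\sqrt{2d/\ln N}$. Also $q\ge(\ln N)^{1-\epsilon/2}/(\ln d)^{O(1)}$. These bounds give (A.4).

In setting (b), take $B=\lceil(\ln d)^{2/\epsilon}\rceil$ and $k=128\lambda DB\lceil\ln d\rceil^3$, with $D$ the largest integer for which $n<d$. Then $q=\lceil\ln d\rceil^3$. Since $B^{2D}<d$, we have $D\le\epsilon\ln d/(4\ln\ln d)$. Hence $K$ is polylogarithmic, and for large $d$ we have $E\le(\ln d)^{2D}\le d^{\epsilon/2}$. Maximality of $D$ gives $n\ge d/(\ln d)^{O(1)}$. Again (A.4) follows.

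In both proofs below, the interaction has a *current leaf* $\tau$ that moves from left to right. We compare the true run with a **restricted run**, in which the decoder answers from $V_{\le\tau}$ and the same limits on calls are enforced.

In the restricted run, the event that a given call is made at leaf $\tau$, and the query in that call, will be determined by $\mathcal F_\tau$, the values of $z$ on $Y_\tau$, and randomness independent of $V$'s construction. So theorem A2 applies to every call. The two runs agree until some answer differs. By (A.4), they are identical with probability at least $0.99$.

### A.4 Proof of theorem 5(ii)

The hypothesis class is $V$, padded to $d$ points. Present the questions in order, taking the current leaf to be that of the current question.

In the noise-free case, question $j$ has label $z_j$. In the restricted run each prediction is wrong with probability $1/2$. The true run therefore has at least $0.49H_0$ mistakes in expectation, while $z\in V$ makes none.

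For the regret bound, let $r=\lfloor T/H_0\rfloor$ and $b=1/(2\sqrt r)$. Present each question $j$ a total of $r$ times, with independent labels of mean $bz_j$. Fill any remaining rounds with the last question and fair labels.

The laws of $r$ labels under $z_j=1$ and $z_j=-1$ have relative entropy $rb\ln\frac{1+b}{1-b}\le2/3$. By Pinsker's inequality their total variation distance is at most $1/\sqrt3$. So in the restricted run, each of the first $rH_0$ predictions differs from $z_j$ with probability at least $(1-1/\sqrt3)/2>0.21$. In the true run this probability is at least $0.2$.

Each such prediction costs $b$ in expected loss relative to $z$. The expected regret is therefore at least

$$0.2\,b\,rH_0=0.1H_0\sqrt r\ge\sqrt{TH_0}/15.$$

In both cases, averaging gives a fixed class and a fixed sequence. ∎

### A.5 Proof of theorem 4

We need one elementary fact.

**Lemma A3** *Let $\eta_1,\eta_2,\ldots$ be finitely many independent signs with $|\mathbb E\eta_i|\le1/2$. Any linear combination $X$ of the variables $\eta_i-\mathbb E\eta_i$ satisfies $\Pr[X\le0]\ge1/12$.*

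**Proof:** We may assume $\mathbb EX^2=1$. Each summand has fourth moment at most three times its squared variance, so $\mathbb EX^4\le3$. Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt3$. On the other hand, $\mathbb E|X|=2\,\mathbb E\max(-X,0)\le2\sqrt{\Pr[X\le0]}$. ∎

**The training set.** Take $m$ independent copies of the construction, with sets $V^i$ and words $z^i$. The correct candidate for $x_i$ has a single part, numbered 0. Each $v\in V^i$ gives an incorrect candidate, whose parts are the coordinates $j\in\{1,\ldots,n\}$ with $v_j=1$. A decoder call on $x_i$ is then a linear maximization over $V^i$. By (A.2) and (A.4), there are at most $d$ parts and at most $N$ candidates.

**The weak learner.** Put

$$b=4\gamma,\qquad r=1+\Big\lfloor\frac1{200\,b^2\ln m}\Big\rfloor,\qquad J=rH_0.$$

Then $H/(3200\gamma^2\ln m)\le J\le d/\gamma^2$. We define a pool of features $f_1,\ldots,f_J$, with $r$ consecutive features for each position in the order of questions.

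Draw independent signs $\eta_{t,i}$ of mean $b$. Let $j$ be the question of copy $i$ assigned to $f_t$, and put $e_{t,i}=\eta_{t,i}z^i_j$. On $x_i$, the feature $f_t$ gives weight $e_{t,i}$ to part $j$, weight $(b+e_{t,i})/2$ to part 0, and weight zero to all other parts. Thus

$$f_t(x_i,y_i)-f_t(x_i,v)=\frac{b-e_{t,i}v_j}2\in[-1,1].\tag{A.5}$$

The weak learner scans the pool from the start and returns the first feature with edge at least $\gamma$. If there is none, it returns the indicator of part 0, which has edge 1. So it is a valid $\gamma$-weak learner. We allow its queries to involve arbitrary sign vectors $v$, whether or not they are candidates.

The current leaf is that of the furthest feature scanned so far, and is initially the first leaf. We will show that the pool is unlikely to be exhausted in $J/24$ rounds, and that no combination of its members is a good parser.

**The pool lasts.** Consider the restricted run at the moment when $f_t$ is first scanned, and let $\tau$ be its leaf. Condition on $\mathcal F_\tau$ in all copies, on $f_1,\ldots,f_{t-1}$, and on the booster's random choices. These determine the query.

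Let $S_i$ be the sum of the earlier signs $e_{t',i}$ for the same question. Under the conditioning, the signs $z^i_j$ are independent across $i$. Their means are $\nu_i=\tanh(S_i\operatorname{artanh}b)$. Since $b\le1/2$, we have $|\nu_i|\le1.1\,b|S_i|$.

Call $t$ *good* if $|S_i|\le2/(5b)$ for all $i$. Up to sign, $S_i$ is a sum of at most $r-1$ independent signs of mean $b$, and its mean is at most $1/(5b)$. By Hoeffding's inequality it violates the bound with probability at most $2m^{-4}$. So all $t$ are good with probability at least $1-2m^{-2}$.

By (A.5), the edge of $f_t$ has the form $(b-\sum_ic_ie_{t,i})/2$, where the $c_i$ are fixed by the conditioning and $\sum_i|c_i|\le1$. The $e_{t,i}$ are conditionally independent with means $b\nu_i$. If $t$ is good then $|\nu_i|\le1/2$, so the expected edge is at least $b/4=\gamma$. By lemma A3, the scan then stops at $f_t$ with conditional probability at least $1/12$.

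Let $X_t=0$ if $t$ is good, $f_t$ is scanned, and its first scan does not stop there. Let $X_t=1$ otherwise. Each $X_t$ has conditional mean at least $1/12$ given its predecessors. The Azuma–Hoeffding inequality gives

$$\Pr\Big[\sum_tX_t\le J/24\Big]\le e^{-J/288}.$$

If all $t$ are good and the pool is exhausted, then $\sum_tX_t$ is at most the number of rounds. So in the true run, a booster using at most $J/24$ rounds receives only pool features, except with probability $0.01+2m^{-2}+e^{-J/288}$.

**The pool is not enough.** For any $\Theta\in\Re^J$, equation (A.5) shows that the score of $y_i$ minus the score of the competitor $z^i$ is

$$\frac12\sum_t\Theta_t(b-\eta_{t,i}).$$

By lemma A3 this is at most zero with probability at least $1/12$. The vectors $(b-\eta_{t,i})_{t\le J}$ are independent and identically distributed over $i$. Halfspaces through the origin of $\Re^J$ have VC dimension $J$, and $m\ge C_0J$.

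If $C_0$ is a large enough constant, then with probability at least $0.99$ the empirical frequency of every such halfspace is within $1/30$ of its probability (Vapnik and Chervonenkis, 1971). In that case every $\Theta$ has margin at most zero on at least $m/20$ examples.

For large $d$, the failure probabilities add up to less than $0.1$. Averaging over the construction gives a fixed training set and weak learner for which the conclusion holds, with $c_0=1/76800$. ∎
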